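# How much data does it take to show that a model is unreliable for someone? Sharp rates for testing strong calibration over equally likely cells

Claude

*Autonomous unpublished manuscript*

## Abstract

A risk prediction model is strongly calibrated with tolerance $\delta>0$ if no individual's predicted risk is wrong by more than $\delta$. Feng et al. (2023) test this property by learning the residual on one part of the data and running a score test on the rest. We determine how far that approach can be improved when the population consists of $M$ equally likely cells, a fraction $\pi$ of which are miscalibrated by at least $\delta+\Delta$. We assume that predictions lie in $[1/4,3/4]$, that $\delta+\Delta\le1/8$, and that $M^{-1/2+\kappa}\le\pi\le1/4$ for a fixed $\kappa>0$. For large $M$, we find the minimax sample size up to a constant factor, uniformly in $(\delta,\Delta,\pi)$. It is attained by a Chebyshev polynomial test that controls Type I error in finite samples for every covariate distribution.

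We then find the sample size of the sample-splitting score test, optimized over all residual learners, in two regimes. For fixed parameters and predictions equal to $1/2$, both sample sizes are explicit powers of $M$. In one example the best test needs order $M^{1/2}$ observations and the best score test needs order $M^{9/10}$. When $\Delta\le\delta\log^2(1/\pi)/\log^2M$, the two orders are $M\log^4(1/\pi)/(\Delta^2\log^3M)$ and $M\log^2(1/\pi)/(\Delta^2\log M)$. In that regime the score test can be rate-optimal for polynomially rare subgroups, but it loses a factor of $\log^2M$ at fixed prevalence.

## 1 Introduction

A model can be accurate on average and still give misleading risks to people with a particular combination of attributes. Such combinations are so numerous that an audit may contain only a few observations from each. Feng et al. [1] therefore ask only whether a poorly calibrated subgroup exists, on the grounds that this should take less data than finding one.

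Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent and identically distributed (IID), with binary outcomes and true risk $p_0(x)=\Pr(Y=1\mid X=x)$. For a fixed model $\hat p$, the two-sided null hypothesis in the main text of [1] is

$$H_0:\ |p_0(X)-\hat p(X)|\le\delta\quad\text{almost surely}.$$

To measure power, partition the covariate space in advance into cells $\mathcal C_1,\dots,\mathcal C_M$, such as the intersections of several attributes. Let $t_j=\mathbb E[Y-\hat p(X)\mid X\in\mathcal C_j]$ and $D=\delta+\Delta$. We consider

$$H_1:\ |t_j|\ge D\ \text{ for at least }\pi M\text{ cells}.$$

The other cells are unrestricted. In particular, they may sit just inside the tolerance and mask the violation.

The procedure in [1] builds on the goodness-of-fit tests in [2, 3]. It fits several residual models and computes a score-based cumulative sum (CUSUM) along each. Its power guarantee assumes that a learned detector converges to an oracle. This leaves open how much data the problem requires, and whether a good enough learner makes the procedure optimal.

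We answer these questions for the cell model, under Assumption 1 below. Our contributions are:

- (i) a test that estimates a Chebyshev polynomial of each $t_j$ without locating the miscalibrated cells;
- (ii) a lower bound for all tests that matches this test up to a constant factor;
- (iii) matching upper and lower bounds for the best sample-splitting score test, both for fixed parameters with $\hat p\equiv1/2$ and for small $\Delta$;
- (iv) an extension of the score-test lower bounds to cross-validation (CV), at sufficiently small significance levels.

### 1.1 Related works

**Tolerant testing.** Canonne et al. [4] and Kania et al. [5] study null hypotheses that are neighborhoods of a distribution, and determine the rates for $\ell_1$ neighborhoods up to logarithmic factors. Closer to our coordinatewise null are the tests of positivity in [6] and of an orthant in [7]. Those works use moment matching in Gaussian models to show that testing is nearly as hard as estimation, again leaving logarithmic gaps. Our lower bound for small $\Delta$ follows their idea of matching moments near the boundary. Our bounds have no logarithmic gap, which is needed to separate the two kinds of test in that regime. They also cover audits in which most cells are empty.

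**Polynomial methods.** Pairing unbiased polynomial estimators with moment-matched priors is due to work on nonsmooth functionals [8, 9]. Wu and Yang [10] use Chebyshev polynomials in this way to estimate support size. Exponents of the form $1-1/k$ are familiar from collision arguments [11], and Lee and Barber [12] use repeated covariate values for distribution-free regression inference once $n\gg\sqrt M$. We use these techniques throughout. That detecting signal can be cheaper than locating it is also the theme of [13, 14].

**Tests based on learned models.** Gerber et al. [15] show that held-out classifier tests are minimax optimal, or nearly so, in many goodness-of-fit and two-sample problems. We show that the analogous claim fails in the cell model once there is a tolerance. Our argument is a finite-sample relative of the observation in [16] that test supermartingales have no power against adaptive switching among null distributions.

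## 2 Method

Fix a level $\alpha\in(0,1/4]$, a Type II error $\beta\in(0,1/4]$ and $\kappa\in(0,1/2)$. Write $L=\log M$ and $L_\pi=\log(1/\pi)$.

**Assumption 1.** Each cell has probability $1/M$, and $1/4\le\hat p\le3/4$. The parameters satisfy $0<\delta<D\le1/8$ and $M^{-1/2+\kappa}\le\pi\le1/4$. Finally, $M$ exceeds a constant depending only on $(\alpha,\beta,\kappa)$.

Let $n^*$ be the smallest sample size at which some level-$\alpha$ test has power at least $1-\beta$ throughout $H_1$. Tests may depend on all the parameters and on the distribution of $X$. Unless stated otherwise, the constants in $\asymp$, $\lesssim$ and $\gtrsim$ depend only on $(\alpha,\beta,\kappa)$. All proofs are given in the Appendix.

### 2.1 A Chebyshev test

Let $T_\ell$ be the Chebyshev polynomial of the first kind of degree $\ell$. Define

$$\pi_\ell=T_\ell(D/\delta)^{-2},\qquad Q(t)=\pi_\ell\,T_\ell(t/\delta)^2 .$$

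The polynomial $Q$ is nonnegative, is at most $\pi_\ell$ on $[-\delta,\delta]$, and is at least one when $|t|\ge D$. The average of $Q(t_j)$ is therefore at most $\pi_\ell$ under $H_0$ and at least $\pi$ under $H_1$.

To estimate this average, choose $\ell\ge1$, put $d=2\ell$, and choose an integer $m\ge d$. Let $\mathcal J$ be the set of cells with at least $m$ observations, and let $s=|\mathcal J|$. For $j\in\mathcal J$, let $R_{j1},\dots,R_{jm}$ be the first $m$ residuals $Y-\hat p(X)$ in the cell. Writing $Q(t)=\sum_iq_it^i$, set

$$W_j=\sum_{i=0}^{d}q_i\binom mi^{-1}\sum_{|I|=i}\ \prod_{a\in I}R_{ja},$$

where $I$ ranges over subsets of $\{1,\dots,m\}$. Let $(V_0,V_1)$ be either of the pairs

$$V_0=\Big\{72\Big(1+\frac d{mD^2}\Big)\Big\}^d,\qquad V_1=4^d,\tag{1}$$

$$V_0=V_1=\exp\Big\{3\Big(\frac{e\,d^4}{m\delta^2}\Big)^{1/3}\Big\}.\tag{2}$$

With $B=\sqrt{2sV_0/\alpha}$, the test rejects when $s\ge1$ and

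$$\sum_{j\in\mathcal J}(W_j-\pi_\ell)>B\qquad\text{or}\qquad\max_{j\in\mathcal J}|W_j|>B.\tag{3}$$

The second condition prevents a few very noisy estimates from cancelling the signal in the sum.

**Theorem 1.** *For every model $\hat p$, covariate distribution, prespecified partition and sample size, the test (3) has Type I error at most $\alpha$.*

This result does not need Assumption 1, and $p_0$ may vary within cells.

### 2.2 The minimax sample size

**Theorem 2.** *Under Assumption 1,*

$$n^*\asymp\frac M{D^2}\ \min_{\ell\ge1:\ \pi_\ell<\pi}\ \ell\Big(1+\frac\ell{\log M}\Big)^3\big\{M(\pi-\pi_\ell)^2\big\}^{-1/(2\ell)}.\tag{4}$$

*The test (3), with suitable tuning parameters, attains this order.*

The smallest $\ell$ allowed in (4) is

$$\ell^*=1+\left\lfloor\frac{\operatorname{arccosh}(\pi^{-1/2})}{\operatorname{arccosh}(D/\delta)}\right\rfloor .$$

**Corollary 1.** *Suppose Assumption 1 holds.*

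*(a) For fixed $(\delta,D,\pi)$ and $M\to\infty$, we have $n^*\asymp M^{1-1/(2\ell^*)}$, with constants that also depend on these parameters.*

*(b) If $\Delta\le\delta(L_\pi/L)^2$, then*

$$n^*\asymp\frac{M\log^4(1/\pi)}{\Delta^2\log^3M}.$$

As the prevalence falls past each $\pi_\ell$, the exponent in (a) steps through $1/2,3/4,5/6,\dots$. Formula (4) also describes the transitions between these steps.

### 2.3 Sample-splitting score tests

We now recall the two-sided procedure in [1]. The first $n_1$ observations are used to fit bounded residual models $\hat g_\lambda$, indexed by a finite set $\Lambda$. The other $n_2=n-n_1$ observations give the statistic

$$\hat S=\max_{\lambda\in\Lambda,\ \gamma\ge0}\ \sum_{i>n_1}\{Y_i-p_\lambda(X_i)\}\,\hat g_\lambda(X_i)\,\mathbf 1\{|\hat g_\lambda(X_i)|\ge\gamma\},\tag{5}$$

where $p_\lambda=\hat p+\delta\operatorname{sign}(\hat g_\lambda)$. Let $S^*$ be the same expression with $Y_i$ replaced by $\mathbf 1\{U_i\le p_\lambda(X_i)\}$, for IID standard uniform $U_i$. The test rejects if $\hat S$ exceeds $\tau_\alpha$, the $1-\alpha$ quantile of $S^*$ given the covariates and the fitted models.

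Let $n_{\rm score}$ be the smallest $n$ at which such a test has power at least $1-\beta$ throughout $H_1$. The minimum is over all splits, all $\Lambda$ and all learning algorithms, with no computational restriction.

To state the first result, define the even polynomials

$$F_k(t)=(t-\delta)(1+2t)^{k-1}-(t+\delta)(1-2t)^{k-1}.$$

Let $k^*$ be the smallest integer $k\ge1$ such that

$$\pi\min_{D\le t\le1/2}F_k(t)+(1-\pi)\min_{0\le t\le1/2}F_k(t)>0.\tag{6}$$

**Theorem 3.** *Suppose Assumption 1 holds and $\hat p\equiv1/2$. Then $1+\delta/(3D^2)<k^*<\infty$. For fixed $(\delta,D,\pi)$ and $M\to\infty$,*

$$n_{\rm score}\asymp M^{1-1/k^*},$$

*with constants that also depend on these parameters.*

If $\delta$ and $D$ shrink in proportion, then $\ell^*$ is unchanged while $k^*$ diverges. The exponent of the best score test thus approaches one, even in cases where the optimal exponent stays at $1/2$.

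**Theorem 4.** *Suppose Assumption 1 holds and $\Delta\le\min(\delta,L_\pi/L)$. Then*

$$n_{\rm score}\asymp\frac{M\log^2(1/\pi)}{\Delta^2\log M}.$$

*The same lower bound holds for any rule that, throughout $H_1$, names a cell with $|t_j|>\delta$ with probability at least $3/4$.*

The condition in Corollary 1(b) implies the one in Theorem 4. Under that condition,

$$\frac{n_{\rm score}}{n^*}\asymp\Big(\frac{\log M}{\log(1/\pi)}\Big)^2.\tag{7}$$

Both score-test lower bounds have the same source. Under a prior on alternatives, the test gains power only if earlier outcomes move the predictive risk of some individual outside the tolerance. The Chebyshev test needs no such prediction.

### 2.4 $K$-fold cross-validation

The CV procedure in [1] sums (5) over $K$ prespecified folds with a common $(\lambda,\gamma)$. Each fold is scored by models fitted on the others, and these models are held fixed when the critical value is computed.

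**Theorem 5.** *For every $K$ and $|\Lambda|$, there is an $\alpha_0>0$ with the following property. If $\alpha\le\alpha_0$, the sample-size lower bounds in Theorems 3 and 4 hold, under the same assumptions, for the CV procedure with arbitrary learners. The constants, and the required size of $M$, may also depend on $K$.*

The value of $\alpha_0$ given by our proof is far below conventional significance levels.

## 3 Numerical examples

Table 1 evaluates Corollary 1(a) and Theorem 3. The first two rows borrow their tolerances and prevalence from the logistic regression simulation in [1].

| $\delta$ | $D$ | Best test | Best sample-splitting score test |
|---|---|---|---|
| 0.025 | 0.075 | $M^{1/2}$ | $M^{9/10}$ |
| 0.05 | 0.075 | $M^{3/4}$ | $M^{18/19}$ |
| 0.01 | 0.03 | $M^{1/2}$ | $M^{22/23}$ |

*Table 1: Order of the required sample size as $M\to\infty$, for $\hat p\equiv1/2$ and $\pi=1/4$.*

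These entries can be checked by hand. For even $i\ge2$, the coefficient of $(2t)^i$ in $F_k$ is $\binom{k-1}{i-1}-2\delta\binom{k-1}i$, which is nonnegative when $k\le2+1/\delta$. In that range, (6) with $\pi=1/4$ reduces to $F_k(D)>6\delta$. In the first row, for instance, $F_9(D)\approx0.126$ and $F_{10}(D)\approx0.153$, against a threshold of $0.15$.

## 4 Discussion

In the regime of Corollary 1(b), our results confirm the premise of [1]. At fixed prevalence, showing that a miscalibrated cell exists takes less data than naming one, by a factor of order at least $\log^2M$. No residual learner lets the sample-splitting score test realize this saving. When the prevalence is polynomially small, however, (7) shows that a suitable learner makes it rate-optimal.

These results compare orders of magnitude. The threshold in (3) is conservative, and we make no claim about performance at moderate $M$. We have not treated power with unequal cell probabilities, prevalences below the range in Assumption 1, or nulls that allow a positive prevalence of miscalibration. We also leave open a uniform formula for $n_{\rm score}$ between our two regimes, and the CV procedure at conventional levels.

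## Appendix: Proofs

The positive constants $c,C$ may change from line to line. We use the following standard facts about Chebyshev polynomials:

- $T_\ell(\cosh\theta)=\cosh(\ell\theta)$ and $T_{2\ell}(x)=2T_\ell(x)^2-1=T_\ell(2x^2-1)$.
- For $x\ge1$, we have $x^\ell\le T_\ell(x)\le(2x)^\ell$.
- For $\ell\ge1$, the leading coefficient of $T_\ell$ is $2^{\ell-1}$ and its roots lie in $(-1,1)$.
- For $|x|\le1$, we have $|T_d^{(i)}(x)|\le T_d^{(i)}(1)=\prod_{a=0}^{i-1}\frac{d^2-a^2}{2a+1}\le d^{2i}/i!$.

In particular, $\pi_{2\ell}\le\pi_\ell^2$.

### Proof of Theorem 1

Condition on the cell label of every observation. The residuals are then independent, and those in cell $j$ are IID with mean $t_j$ and variance at most one.

**Lemma 1.** *For either choice (1) or (2), $\mathbb EW_j=Q(t_j)$ and $\mathbb EW_j^2\le\max\{V_0,V_1Q(t_j)^2\}$.*

*Proof.* Write $t=t_j$ and $a_i=Q^{(i)}(t)/i!$. As a function of the residuals, $W_j$ is symmetric, is affine in each argument, and equals $Q$ on the diagonal. Hence

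$$W_j=\sum_ia_i\binom mi^{-1}\sum_{|I|=i}\prod_{a\in I}(R_{ja}-t).$$

The products are orthogonal, so $\mathbb EW_j=a_0$ and

$$\mathbb EW_j^2\le\sum_{i=0}^da_i^2\binom mi^{-1}\le\sum_{i=0}^da_i^2(i/m)^i.\tag{8}$$

Factor $Q(t)=\prod_{a=1}^d(t-z_a)/(D-z_a)$, where $|z_a|<\delta$.

For (1), put $u=\sqrt{d/m}$. By (8),

$$(\mathbb EW_j^2)^{1/2}\le\sum_i|a_i|u^i\le\prod_a\frac{|t-z_a|+u}{D-z_a}.$$

The denominator equals $\{\delta^\ell T_\ell(D/\delta)/2^{\ell-1}\}^2\ge(D/2)^d$. If $|t|\le2(D+u)$, the product is therefore at most $\{6(1+u/D)\}^d\le\sqrt{V_0}$. Otherwise every $|t-z_a|\ge u$, and the product is at most $2^dQ(t)$.

For (2), note that $Q(t)=\pi_\ell\{1+T_d(t/\delta)\}/2$. For $t\ge\delta$, the ratio $a_i/Q(t)$ is the $i$th elementary symmetric function of the numbers $1/(t-z_a)$, so it is nonincreasing in $t$. Symmetry and the derivative bound on $[-1,1]$ now give, for all $t$,

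$$|a_i|\le\max\{1,Q(t)\}\,\frac{d^{2i}}{\delta^i(i!)^2}.$$

Substitute this into (8), and use $i^i\le e^ii!$ and $\sum_i(y^i/i!)^3\le e^{3y}$. ∎

Under $H_0$, every $Q(t_j)\le\pi_\ell\le1$. Since $V_1\le V_0$, Lemma 1 gives $\mathbb EW_j^2\le V_0$. By Chebyshev's inequality and a union bound, each event in (3) has probability at most $sV_0/B^2=\alpha/2$. ∎

### Proof of Theorem 2: upper bound

Fix $\ell$ with $g=\pi-\pi_\ell>0$. Write $\nu=n/M$ and $u_\ell=(Mg^2)^{-1/(2\ell)}$, and let $N\sim\mathrm{Bin}(n,1/M)$.

**Step 1: a sufficient condition.** We show that the power is at least $1-\beta$ if, for a large constant $C_0$,

$$M\Pr(N\ge m)\,g^2\ge C_0V_1^2V_0.\tag{9}$$

Multinomial counts are negatively associated, so $\operatorname{Var}s\le\mathbb Es$. Thus $s\ge\mathbb Es/2$ except with probability $4/C_0$. Given $s$, the set $\mathcal J$ is a uniformly random subset of that size. It therefore contains at least $s(\pi_\ell+g/2)$ cells with $|t_j|\ge D$, except with probability $1/(sg^2)\le2/C_0$. Condition on cell labels for which both events hold.

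Call $j\in\mathcal J$ *large* if $Q(t_j)\ge2B$. For such a cell, $\mathbb EW_j^2\le V_1Q(t_j)^2$. Also

$$\mathbb E\big[W_j\mathbf 1\{W_j>Q(t_j)/2\}\big]\ge Q(t_j)/2,$$

so Cauchy–Schwarz gives $\Pr(W_j>B)\ge1/(4V_1)$. If there are at least $4V_1\log(2/\beta)$ large cells, the test rejects with probability at least $1-\beta/2$.

Suppose there are fewer. Let $A$ be the sum of $(Q(t_j)-1)_+$ over the remaining cells of $\mathcal J$. The sum of their $W_j$ has mean at least $s(\pi_\ell+g/2)-CV_1+A$. Because $Q^2\le2+2(Q-1)_+^2$, its variance is at most $2sV_0+4V_1BA$. With probability at least $1-\beta/2$, this sum is at least

$$s(\pi_\ell+g/2)-CV_1+A-C\sqrt{sV_0+V_1BA}\ \ge\ s(\pi_\ell+g/2)-CV_1B.$$

Unless the second condition in (3) already holds, the large cells contribute at least $-CV_1B$. In that case $\sum_j(W_j-\pi_\ell)\ge sg/2-CV_1B$, which exceeds $B$ by (9).

**Step 2: small $u_\ell$.** We show that there are constants $u_0\in(0,1)$ and $C_1$ such that $\nu\ge C_1du_\ell/D^2$ suffices whenever $u_\ell\le u_0$. Use (1), for which $V_1^2V_0=\{1152(1+d/(mD^2))\}^d$, and recall that $Mg^2=u_\ell^{-d}$.

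If $\nu\ge2d$, take $m=\lfloor\nu\rfloor$, so that $\Pr(N\ge m)\ge1/2$. Then (9) follows from

$$2C_0\{1152(u_\ell+2/C_1)\}^d\le1,$$

which holds for small $u_0$ and large $C_1$.

If $\nu<2d$, take $m=d$. Since $u_\ell\ge M^{-1/2}$, we have $n\ge d$, and

$$\Pr(N\ge d)\ge\binom ndM^{-d}(1-1/M)^n\ge(e^{-4}\nu/d)^d.$$

The left side of (9) is at least $(e^{-4}C_1/D^2)^d$, and the right side is at most $C_0(2304/D^2)^d$. So (9) holds for large $C_1$.

**Step 3: the remaining case.** If $u_\ell>u_0$, it is enough to show that $\nu$ of order $\ell(1+\ell/L)^3/D^2$ suffices. Doubling $\ell$ changes this order by a constant and ensures $g\ge\pi/2$. We may thus assume $Mg^2\ge M^\kappa$. Put $c_1=\kappa/\{2\log(1/u_0)\}$.

- If $\ell\le c_1L$, then $u_\ell\le u_0$ for this new $\ell$, and Step 2 applies.
- If $\ell>c_1L$ and $D/\delta\ge e^{1/c_1}$, use $\ell'=\lfloor c_1L\rfloor$ instead. It satisfies $\pi_{\ell'}\le(\delta/D)^{2\ell'}\le1/M\le\pi/2$, so the previous case applies.
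- If $\ell>c_1L$ and $D/\delta<e^{1/c_1}$, use (2) with $m=\nu=\lceil C\ell^4/(L^3D^2)\rceil$. For large $C$, we have $m\ge d$ and $V_1^2V_0\le M^{\kappa/2}$, which gives (9). ∎

### Proof of Theorem 2: lower bound

All our lower bounds draw $t_1,\dots,t_M$ IID from a prior $G$ and set $p_0=\hat p+t_j$ on $\mathcal C_j$. If $G(|t|\ge D)\ge\pi$, then $H_1$ holds with probability at least $1/2-o(1)$, uniformly by the Berry–Esseen theorem. Therefore:

**Observation 1.** *Under such a prior, a test with power at least $3/4$ throughout $H_1$ rejects with average probability at least $1/3$.*

**Lemma 2.** *Let $a<b<y$ and $r\ge0$. There are probability measures $G^0$ on $[a,b]$ and $G^1$ on $[a,b]\cup\{y\}$ whose moments agree through order $r$, with*

$$G^1(\{y\})=\frac2{1+T_r(x)},\qquad x=\frac{2y-a-b}{b-a}.$$

*Proof.* The case $r=0$ is immediate. Otherwise, rescale $T_r$ to $[a,b]$ and let $x_0,\dots,x_r$ be the points of that interval where it equals $\pm1$. Lagrange interpolation gives weights with $P(y)=\sum_iw_iP(x_i)$ for every polynomial $P$ of degree at most $r$. Their signs alternate in the same way as the values of $T_r$, so $\sum w_i=1$ and $\sum|w_i|=T_r(x)$.

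Let $G^0$ put mass $(w_i)_+$ at each $x_i$. Let $G^1$ put mass $(-w_i)_+$ at each $x_i$ and mass one at $y$. Divide both by their common total mass $\{1+T_r(x)\}/2$. ∎

**Lemma 3.** *Suppose a cell receives a Poisson$(\nu)$ number of observations. Let $G^0,G^1$ be priors on $[-1/8,1/8]$, supported within distance $w\le1/4$ of their common mean $\bar t$. Put $b_i=\int(t-\bar t)^i\,d(G^1-G^0)$. The resulting laws $P^0,P^1$ of the data in that cell satisfy*

$$\chi^2(P^1\|P^0)\le e^{C\nu w^2}\sum_{i\ge1}\frac{(C\nu)^ib_i^2}{i!}.$$

*Proof.* Take $t=\bar t$ as the reference law, and let $N$ be the number of observations. With $\bar p=\hat p+\bar t$, put $Z=(Y-\bar p(X))/\{\bar p(X)(1-\bar p(X))\}$, so $|Z|\le8$. The likelihood ratio at $t$ is

$$\mathcal L_t=\prod_{a\le N}\{1+(t-\bar t)Z_a\}.$$

Each factor is at least $1/7$, and $\log(1+y)\ge y-Cy^2$ for $y\ge-6/7$. Jensen's inequality thus gives $\int\mathcal L_t\,dG^0\ge\rho^{-N}$ with $\rho=e^{Cw^2}$. Consequently,

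$$\chi^2(P^1\|P^0)\le\mathbb E\Big[\rho^N\Big\{\int\mathcal L_t\,d(G^1-G^0)\Big\}^2\Big].$$

With $v=\mathbb EZ^2\le64$, we have

$$\mathbb E[\rho^N\mathcal L_t\mathcal L_{t'}]=\exp\{\nu(\rho-1)+\nu\rho v(t-\bar t)(t'-\bar t)\}.$$

Expanding the exponential and integrating over $t,t'$ proves the claim. ∎

Below we construct $G^0$ on $[-\delta,\delta]$, $G^1$ with $G^1(|t|\ge D)\ge\pi$, and $\nu\gtrsim M^{-1/2}$, such that $M$ times the bound in Lemma 3 is a sufficiently small constant. Cells are independent under Poisson sampling, so the two laws of the full data are then within total variation $1/24$.

A test that uses at most $\nu M/2$ observations can be run on the Poisson sample with probability $1-o(1)$. If it has level $\alpha$, its average rejection probability under $G^1$ is at most $\alpha+1/24+o(1)<1/3$. Observation 1 then gives $n^*\ge\nu M/2$.

Let $\ell=\ell^*$, so that $\pi_\ell<\pi\le\pi_{\ell-1}$. Put $g=\pi-\pi_\ell$, $\theta=\operatorname{arccosh}(D/\delta)$ and $k=\lceil L\rceil$.

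**Case 1: $\ell\le k$.** Apply Lemma 2 to the variable $t^2$, with interval $[0,\delta^2]$ and $y=D^2$, and give $t$ a uniform random sign. This yields symmetric priors $(G_r^0,G_r^1)$ whose moments agree through order $2r+1$, with $G_r^1(|t|=D)=\pi_r$. For $i\ge2r+2$, their $i$th moments differ by at most

$$\pi_rD^i+\delta^i\le(1+4^r)\pi_rD^i\le\pi_r(2D)^i.$$

Mix the pairs $r=\ell-1$ and $r=\ell$, giving the first the weight $\eta=g/(\pi_{\ell-1}-\pi_\ell)$. The mass at $\pm D$ is then exactly $\pi$.

The function $r\mapsto\log\cosh(r\theta)$ is convex and vanishes at zero. Since $\pi_\ell<1/4$, both $\pi_\ell/\pi_{\ell-1}$ and $\pi_{\ell+1}/\pi_\ell$ are at most $4^{-1/\ell}\le1-1/(2\ell)$. Hence

$$\eta\pi_{\ell-1}\le2\ell g,\qquad\pi-\pi_{\ell+1}\ge\pi/(2\ell).\tag{10}$$

For the mixed pair, $b_i=0$ if $i<2\ell$ or $i$ is odd. Moreover $|b_{2\ell}|\le2\ell g(2D)^{2\ell}$, and $|b_i|\le\pi(2D)^i$ for $i\ge2\ell+2$. When $x=\nu D^2\le\ell$, Lemma 3 gives

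$$\chi^2(P^1\|P^0)\le g^2(Cx/\ell)^{2\ell}+\pi^2(Cx/\ell)^{2\ell+2}.$$

We may therefore take $x=c\ell\min\{u_\ell,(M\pi^2)^{-1/(2\ell+2)}\}$. By (10), the second entry of the minimum is at least $u_{\ell+1}/2$. As $1+(\ell+1)/L$ is bounded, this proves the lower bound in (4).

**Case 2: $\ell>k$.** Set $w=\Delta k^2/\{(\ell-1)\theta\}^2$. From $\pi\le\pi_{\ell-1}$ we get $(\ell-1)\theta\le\log(2\pi^{-1/2})\le k$. Also $\Delta=D(1-1/\cosh\theta)\le D\theta^2/2$. Thus

$$\Delta\le w\le\frac{Dk^2}{2(\ell-1)^2}\le\frac D2,$$

and consequently $w\le\delta$.

Apply Lemma 2 with $r=k$, interval $[\delta-w,\delta]$ and $y=D$. The mass at $D$ is

$$\cosh^{-2}\big(k\operatorname{arcsinh}\sqrt{\Delta/w}\big)\ge\cosh^{-2}\{(\ell-1)\theta\}\ge\pi.$$

Both priors lie in an interval of length $2w$. So $b_i=0$ for $i\le k$, and $|b_i|\le2(2w)^i$ otherwise. For $\nu=ck/w^2$ with $c$ small, the bound in Lemma 3 is at most $e^{-2k}\le M^{-2}$. Therefore $n^*\gtrsim M\ell^4/(D^2L^3)$.

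Finally, $\pi_{2\ell}\le\pi/4$, so the term with index $2\ell$ in the minimum in (4) is $O(\ell^4/L^3)$. ∎

### Proof of Corollary 1

For (a), the term with index $\ell^*$ has order $M^{-1/(2\ell^*)}$, and every admissible term is at least $M^{-1/(2\ell^*)}$.

For (b), we have $D\asymp\delta$ and $\ell^*\asymp L_\pi\sqrt{\delta/\Delta}\ge L$. Every admissible term is then $\gtrsim(\ell^*)^4/L^3$, and the term with index $2\ell^*$ has this order. ∎

### Two lemmas on score tests

Under a prior $G$, let $\mu_i$ be the posterior mean of $p_0(X_i)-\hat p(X_i)$ given all the covariates and $Y_1,\dots,Y_{i-1}$. Let $\mathcal E$ be the event that $|\mu_i|>\delta$ for some $i\le n$.

**Lemma 4.** *Every sample-splitting score test rejects with average probability at most $\alpha+\Pr(\mathcal E)$.*

*Proof.* We extend the coupling used in [1]. Generate the outcomes in order as $Y_i=\mathbf 1\{U_i\le\hat p(X_i)+\mu_i\}$, with IID uniform $U_i$. This reproduces their joint law under the prior.

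Outside $\mathcal E$, replacing $Y_i$ by $\mathbf 1\{U_i\le p_\lambda(X_i)\}$ cannot decrease any summand in (5). Hence $\hat S\le S^*$. The $U_i$ with $i>n_1$ are independent of the covariates and the fitted models, so $\Pr(S^*>\tau_\alpha)\le\alpha$. ∎

**Lemma 5.** *Condition on the fitted models. Suppose $|\Lambda|\le2$, every model has $\mathbb E\hat g_\lambda(X)^2\le v$, and some model has expected score $\mathbb E[\{Y-p_\lambda(X)\}\hat g_\lambda(X)]\ge a>0$. Then the test fails to reject with probability at most $Cv/(n_2a^2)$.*

*Proof.* For that model, the sum in (5) at $\gamma=0$ has mean at least $n_2a$ and variance at most $n_2v$. Each CUSUM in $S^*$ is a maximum of partial sums of independent centered variables. Kolmogorov's inequality therefore gives

$$\tau_\alpha^2\le\alpha^{-1}\sum_\lambda\sum_{i>n_1}\hat g_\lambda(X_i)^2.$$

Chebyshev's and Markov's inequalities now bound the probabilities of $\hat S\le n_2a/2$ and $\tau_\alpha\ge n_2a/2$. ∎

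### Proof of Theorem 3

The two minima in (6) are at least $\Delta(1+2D)^{k-1}-1$ and $-\delta(1+2\delta)^{k-1}-1$, respectively. Hence $k^*$ is finite. Condition (6) requires $F_k(D)>0$, that is,

$$D\tanh\{(k-1)\operatorname{artanh}(2D)\}>\delta.$$

Since $\tanh y\le y$ and $\operatorname{artanh}(2D)\le3D$, we obtain $k^*>1+\delta/(3D^2)$. Write $k=k^*\ge2$.

**Lower bound.** Condition (6) fails at $k-1$. Put masses $\pi$ and $1-\pi$ at its two minimizers and attach a uniform random sign. This gives a symmetric prior with $G(|t|\ge D)\ge\pi$ and $\int F_{k-1}\,dG\le0$. By symmetry,

$$\int(t-\delta)(1+2t)^{k-2}\,dG(t)\le0.$$

So the posterior mean of $t_j$ after $k-2$ outcomes equal to one is at most $\delta$.

Observing a one cannot lower the posterior mean, and observing a zero cannot raise it. Every history of at most $k-2$ outcomes therefore has posterior mean at most $\delta$, and by symmetry at least $-\delta$. Thus $\mathcal E$ requires a cell with at least $k$ observations, and

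$$\Pr(\mathcal E)\le M(n/M)^k.$$

For $n\le cM^{1-1/k}$, Lemma 4 and Observation 1 rule out power $1-\beta$.

**Upper bound.** Take $n_1=n_2=\lceil AM^{1-1/k}\rceil$. In each cell with at least $k-1$ training observations, inspect the first $k-1$ outcomes. Set $\hat g=1$ on the cell if all are one, and $\hat g=-1$ if all are zero. Set $\hat g=0$ everywhere else.

Writing $\hat g_j$ for the value on cell $j$, the expected score is $M^{-1}\sum_j(t_j\hat g_j-\delta|\hat g_j|)$. An inspected cell contributes a bounded summand with mean $2^{1-k}F_k(t_j)$. By (6), the average of these means over all $M$ cells is bounded below by a positive constant throughout $H_1$.

Let $s$ be the number of inspected cells. Then $\mathbb Es\asymp A^{k-1}M^{1/k}\to\infty$ and $\operatorname{Var}s\le\mathbb Es$. Given $s$, the inspected cells form a uniform subset, so their summands have total mean at least $cs$ and total variance at most $Cs$.

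With probability $1-o(1)$, we thus have $s\ge\mathbb Es/2$ and an expected score of at least $cs/(2M)$. Also $\mathbb E\hat g(X)^2\le s/M$. Lemma 5 bounds the failure probability by $CM/(n_2s)\le CA^{-k}$. Take $A$ large. ∎

### Proof of Theorem 4

Put $m_0=L_\pi^2/(\Delta^2L)$. The assumptions give $m_0\ge L$ and $\log4\le L_\pi\le L/2$.

**Lower bound.** Let $G$ put mass $2\pi$ at $D$ and the rest at $\delta-2\Delta\ge-\delta$. The posterior mean of $t_j$ leaves $[-\delta,\delta]$ only if the posterior odds of $D$ exceed two. The prior odds are at most $4\pi$, so the log likelihood ratio in that cell must exceed $\log\{1/(2\pi)\}\ge L_\pi/2$.

Given $t_j$ and the covariates, the increments of this log likelihood ratio are independent. They are at most $24\Delta$ in absolute value and have means at most $C\Delta^2$. Let $m=c_2m_0$ with $c_2$ small. The drift over $m$ steps is at most $L_\pi/4$. By the maximal form of Hoeffding's inequality, the probability of crossing $L_\pi/2$ within $m$ steps is at most

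$$\exp\{-cL_\pi^2/(m\Delta^2)\}=\exp(-cL/c_2)\le M^{-2}.$$

If $n\le c_3Mm$ with $c_3$ small, a given cell receives more than $m$ observations with probability at most $(ec_3)^m\le M^{-2}$. So, except with probability $2/M$, the posterior odds never exceed two in any cell. Lemma 4 and Observation 1 give the lower bound on $n_{\rm score}$.

On the same event, each cell has posterior probability at most $2/3$ of satisfying $|t_j|>\delta$. A rule that names a cell is thus correct with average probability at most $2/3+2/M$. Under this prior $H_1$ holds with probability $1-o(1)$, which proves the last claim of the theorem.

**Upper bound.** Let $m=\lceil C_2m_0\rceil$, $n_1=2Mm$ and $n_2=Mm$, with $C_2$ large. Every cell has at least $m$ training observations, except with probability $Me^{-m/4}\le1/M$. Condition on cell labels for which this holds.

Define $\sigma$ by $(1+\sigma\Delta)^m=4/\pi$. Then $L_\pi\le m\sigma\Delta\le4L_\pi$. For large $C_2$, it follows that $\sigma\le1$ and $e^{m\sigma^2}\le M^{\kappa/4}$. Using the first $m$ training residuals in each cell, set

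$$Z_j=\prod_{a=1}^m\{1+\sigma(R_{ja}-\delta)\}\ge0,\qquad\hat g_j=\min(Z_j,b),\qquad b=4M^{\kappa/4}/\pi .$$

The first residual model takes the value $\hat g_j$ on cell $j$. The second applies the same construction to the negated residuals and changes the sign of the result. By symmetry, we may assume that at least $\pi M/2$ cells have $t_j\ge D$, and analyze the first model.

Its expected score is at least $M^{-1}\sum_j\xi_j$, where the variables $\xi_j=\min(t_j-\delta,\Delta)\,\hat g_j$ are independent. There are three kinds of cell.

- If $t_j\ge D$, then $\mathbb EZ_j\ge4/\pi$ and $\mathbb EZ_j^2\le M^{\kappa/4}(\mathbb EZ_j)^2$. Apply $\min(z,b)\ge z-z^2/(4b)$ to $z=4Z_j/(\pi\mathbb EZ_j)\le Z_j$. This gives $\mathbb E\hat g_j\ge3/\pi$, so $\mathbb E\xi_j\ge3\Delta/\pi$.
- If $\delta\le t_j<D$, then $\xi_j\ge0$.
- If $y=\delta-t_j>0$, then $\mathbb E\hat g_j\le e^{-m\sigma y}\le e^{-y/\Delta}$. Hence $\mathbb E\xi_j\ge-\Delta/e$ and $\mathbb E\xi_j^2\le by^2e^{-y/\Delta}\le b\Delta^2$.

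In every case $\mathbb E\xi_j^2\le b^2\Delta^2$. The average of the $\xi_j$ therefore has mean at least $\Delta$ and variance at most $b^2\Delta^2/M$. Since $b^2\le16M^{1-3\kappa/2}$, the expected score is at least $\Delta/2$ with probability $1-o(1)$.

Lemma 5 with $v=b^2$ bounds the failure probability by $Cb^2/(Mm\Delta^2)\le Cb^2L/M=o(1)$. ∎

### Proof of Theorem 5

We use Feige's inequality [17]: if independent nonnegative variables each have mean at most $\mu>0$, their sum is less than its mean plus $\mu$ with probability at least $1/13$.

For model $\lambda$ and fold $f$, let $\hat S_{\lambda f}\ge0$ be the CUSUM on that fold alone, maximized over $\gamma$. Let $Z_{\lambda f}$ be the resampled sum on that fold at $\gamma=0$, and let $Z_\lambda=\sum_fZ_{\lambda f}$. Write $\Pr^*$ and $\mathbb E^*$ for resampling with the fitted models and covariates fixed. Define

$$I_{\lambda f}(z)=\sup_{a\ge0}\{az-\log\mathbb E^*e^{aZ_{\lambda f}}\},$$

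and define $I_\lambda$ in the same way from $Z_\lambda$.

If the test rejects, then $z=\sum_f\hat S_{\lambda f}>\tau_\alpha$ for some $\lambda$, and so $\Pr^*(Z_\lambda\ge z)\le\alpha$. We claim that

$$I_\lambda(z)\ge u:=\tfrac1{52}\log(1/\alpha)-\log2.\tag{11}$$

We can write $Z_\lambda=\sum_iw_i(B_i-\mathbb E^*B_i)$, with $w_i\ge0$ and independent Bernoulli variables $B_i$ of mean at least $1/4$. If $z$ exceeds the largest value of $Z_\lambda$, then $I_\lambda(z)=\infty$. Otherwise, let $\tilde P$ be the exponential tilt, or its limit, under which $Z_\lambda$ has mean $z$. Its Kullback–Leibler divergence from $\Pr^*$ is $I_\lambda(z)$. Under $\tilde P$, the $B_i$ remain independent with means at least $1/4$.

Among the deficits $w_i(1-B_i)$, take one with the largest $\tilde P$-mean. It is zero with probability at least $1/4$. Applying Feige's inequality to the others gives $\tilde P(Z_\lambda\ge z)\ge1/52$; this is trivial if all the means vanish. The data-processing inequality for the event $\{Z_\lambda\ge z\}$ now yields (11).

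Since $I_\lambda(z)\le\sum_fI_{\lambda f}(\hat S_{\lambda f})$, rejection implies $I_{\lambda f}(\hat S_{\lambda f})\ge u/K$ for some $(\lambda,f)$.

For a given $f$, order the observations so that fold $f$ comes last. This does not change $\Pr(\mathcal E)$. Outside $\mathcal E$, the coupling in Lemma 4 bounds each $\hat S_{\lambda f}$ by its resampled version $S^*_{\lambda f}$. Doob's inequality gives $\Pr^*(S_{\lambda f}^*\ge z')\le e^{-I_{\lambda f}(z')}$ for every $z'$. As $I_{\lambda f}$ is nondecreasing, the average rejection probability is at most

$$K|\Lambda|\,(2\alpha^{1/52})^{1/K}+K\Pr(\mathcal E).$$

Choose $\alpha_0$ so that the first term is at most $1/4$. In the lower-bound proofs of Theorems 3 and 4, smaller constants and larger $M$ make $\Pr(\mathcal E)<1/(12K)$. Observation 1 completes the proof. ∎
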